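# Distributed Policy Gradient Finds the Best Local Controller for Linear Quadratic Networked Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed policy gradient for networked linear quadratic control with control range $r$ and communication range $\kappa$. The existing near-optimality guarantee assumes that the local $Q$-functions decay exponentially in space at every iterate, and its constants grow with the number of agents. We prove the decay instead of assuming it. Each agent rescales its gradient by the inverse covariance of its own observations. From any spatially localized stabilizing controller, the method then converges linearly to the globally optimal $r$-hop static controller, up to an error exponentially small in $\kappa$. The graph enters through a single growth parameter $g$, which is bounded independently of the network size under subexponential growth. The required range is $O(\log g)$, and an example shows that this order cannot be improved. The same conclusions hold without rescaling in a neighborhood of the centralized optimum whose radius does not depend on the network size.

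## I. Introduction

In a large networked system, each agent can observe and contact only a small part of the network. A learning method for such a system should use local information, keep the closed loop stable, and have guarantees that do not deteriorate as agents are added. The linear quadratic regulator (LQR) is the basic test case. Policy gradient solves the centralized LQR problem [2]. Under a sparsity constraint, however, even the set of stabilizing gains can have exponentially many components [5].

Yan and Shen [1] analyzed a distributed policy gradient method in which controllers use $r$-hop observations and $Q$-functions are truncated at $\kappa$ hops. Their Theorem 1 bounds the gap to the centralized optimum by $\epsilon+O(\rho^{\kappa+1}+\rho^r)$. It leaves four difficulties. First, the Exponential Decay Property is assumed along the whole unknown trajectory. Second, the constants grow with the number $n$ of agents. Third, the required $\kappa$ diverges as the projected gradient tends to zero. Fourth, the theorem does not say whether the best $r$-hop controller is found.

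This paper addresses all four. Its contributions are as follows.

- *Decay and stability without assumptions on the trajectory.* For a locally preconditioned update, spatial decay and a uniform stability margin follow from the plant and the initial controller alone. Weak coupling is not needed, and the step size is a fixed constant.
- *Global optimality among local controllers.* Once $r$ exceeds a fixed threshold, the $r$-hop problem has a unique global minimizer $K_r^*$. The cost converges linearly to that of $K_r^*$, up to the square of the gradient truncation error.
- *Sharp dependence on the network.* The threshold is $O(\log g)$ for a growth parameter $g\le n$. It is independent of $n$ on lattices and on weakly coupled graphs of bounded degree. On graphs of large girth, a range of order $\log n$ is necessary for our conclusions.

**Notation.** $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. $[X]_{ij}$ is the block of $X$ belonging to agents $i,j$, and $\mathcal N_i^r=\{j:\operatorname{dist}(i,j)\le r\}$. The subspace $\mathcal M^r$ consists of the matrices with $[X]_{ij}=0$ whenever $\operatorname{dist}(i,j)>r$, and $\mathcal P$ is the truncation onto $\mathcal M^r$.

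A real function $f$ on the agents is identified with the diagonal matrix that multiplies the coordinates of agent $i$ by $f(i)$. For $\gamma\ge0$, the *decay norm* is
$$\|X\|_\gamma=\sup\{\|e^{\gamma f}Xe^{-\gamma f}\|:\ |f(i)-f(j)|\le\operatorname{dist}(i,j)\ \text{for all }i,j\}.$$
Unless stated otherwise, a *constant* depends only on the bound $L$ of Assumption 1 and the step size $\eta$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$.

## II. Related Work

### A. Learning-based Control

Fazel et al. [2] proved global convergence of policy gradient and natural policy gradient for centralized LQR. We use their cost-difference identity and the monotonicity of the natural gradient step. Ju et al. [17] obtained a quadratic dependence on the gradient error in the centralized case.

Under sparsity constraints, the general guarantees concern stationary points [3], [4] or local convergence [7]. Global results are available under quadratic invariance and in certain other finite-horizon cases [6]. Fattahi et al. [19] construct near-globally optimal sparse gains from the centralized one.

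Shin et al. [8] and Zhang et al. [9] proved spatial decay of the optimal gain. Zhou and Matias [10] recently obtained squared exponential cost gaps for truncated optimal responses, uniformly in $n$ under subexponential growth. These works start from the model and the centralized solution.

### B. Multi-agent Reinforcement Learning

Truncated $Q$-functions were introduced by Qu et al. [12]. Alfano and Rebeschini [13] analyzed a decentralized natural policy gradient method under spatial decay conditions. For networked LQR, Olsson et al. [11] proved decay of the local $Q$-functions of a fixed controller, at a rate depending on $n$, and left convergence of their algorithm open. Wang et al. [14] treat continuous discounted problems and bound a stationarity measure under stated decay and smoothness conditions.

### C. Comparison with Prior Work

The closest result is [1, Theorem 1]. We keep its policy class, its truncated $Q$-functions and its exact-expectation gradient oracle. We require the noise covariance and the initial gain to be spatially localized, which covers the experiments of [1]. Relative to [8]–[10], we control every iterate of a local learning rule and reach the optimum of the $r$-hop class. We know of no earlier result of either kind for this problem.

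Our preconditioner is the natural gradient [15] of the product policy, and a closely related covariance-weighted geometry appears in [7]. Conjugation by exponential weights is the method of Combes and Thomas [16].

## III. Preliminaries and Background

### A. Problem Formulation

The $n$ agents are the vertices of a connected graph. The dynamics and the local costs are
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad \ell_j=x^TQ_jx+u^TR_ju,$$
where the $w(k)\sim N(0,\Phi)$ are independent and $Q_j,R_j\succeq0$. We put $Q=\sum_jQ_j$ and $R=\sum_jR_j$.

Agent $i$ uses the policy $\pi_i=N(-K_ix_{\mathcal N_i^r},\sigma_0^2I)$ with $\sigma_0>0$. The $K_i$ form a gain $K\in\mathcal M^r$, and the closed-loop noise has covariance $\Psi=\Phi+\sigma_0^2BB^T$. The objective $C(K)$ is the long-run average of $\frac1n\sum_j\ell_j$, and $K^*$ is its unconstrained minimizer. The matrix $P_K$ below is the value matrix defined in Section III-B.

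**Assumption 1.** There are $L\ge1$ and $\omega>0$ with the following properties.

1. Each agent has at most $L$ states and at most $L$ inputs, and $Q,R,\Psi\succeq L^{-1}I$.
2. $\|X\|_\omega\le L$ for $X\in\{A,B,Q,R,\Psi,K(0)\}$. Also $\|V_jQ_jV_j\|\le L$ and $\|V_jR_jV_j\|\le L$, where $V_j=e^{\omega\operatorname{dist}(\cdot,j)}$.
3. The initial gain $K(0)\in\mathcal M^r$ is stabilizing, and $P_{K(0)}\preceq LI$.

By Lemma 3(d), item 2 holds with $\omega=1$ when the data and $K(0)$ have bounded norm and bounded range, and $Q_j,R_j$ are supported near $j$. The plant may be unstable and strongly coupled. The graph will enter only through
$$g(\beta)=\max_i\sum_je^{-\beta\omega\operatorname{dist}(i,j)}\in[1,n].$$
Outside the statement of Theorem 1 and Section V, we measure distances, $r$ and $\kappa$ in units of $1/\omega$, so that $\omega=1$. The proofs never use that distances are integers.

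### B. Critical Concepts in LQR and RL

For a stabilizing gain $K$, put $F_K=A-BK$ and define
$$P_K=Q+K^TRK+F_K^TP_KF_K,\qquad \Xi_K=\Psi+F_K\Xi_KF_K^T,$$
$$H_K=R+B^TP_KB,\qquad E_K=H_KK-B^TP_KA.$$
With $J(K)=\operatorname{tr}(P_K\Psi)$, we have $nC(K)=J(K)+\sigma_0^2\operatorname{tr}R$ and $\nabla J=2E_K\Xi_K$. A star marks quantities evaluated at $K^*$. Then $E^*=0$, and $P^*\preceq P_K$ for every stabilizing $K$.

Let $K'=K+\Delta$, and mark its quantities with primes. Direct expansion gives
$$Q+K'^TRK'+F'^TPF'-P=\Theta:=\Delta^TE+E^T\Delta+\Delta^TH\Delta.\tag{1}$$
If $K'$ is also stabilizing, then
$$P'-P=\sum_{k\ge0}(F'^k)^T\Theta F'^k,\qquad E'-E=H\Delta-B^T(P'-P)F',\tag{2}$$
$$\Xi'-\Xi=\sum_{k\ge0}F'^k(F'\Xi F'^T-F\Xi F^T)(F'^k)^T.\tag{3}$$
Taking $K'=K^*$ and using $-\Theta\preceq E^TH^{-1}E$ gives
$$P_K-P^*\preceq L\sum_{k\ge0}(F^{*k})^TE_K^TE_KF^{*k}.\tag{4}$$

Up to an additive constant, the local $Q$-function of agent $j$ is $\mathcal Q^j(z)=z^TG^jz$. Here $z=(x,u)$ and
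$$G^j=\operatorname{diag}(Q_j,R_j)+[A\ B]^T\Big(\sum_{k\ge0}(F_K^k)^T(Q_j+K^TR_jK)F_K^k\Big)[A\ B].$$
The sum $G=\sum_jG^j$ satisfies $E_K=G_{uu}K-G_{ux}$.

## IV. Main Results

We first describe the local gradient and state the main theorem. We then prove stability, and finally optimality.

### A. Localized Gradient Approximation

**Definition 1.** Let $\gamma\in[0,1]$ and $M\ge2$. A gain $K$ is *$(\gamma,M)$-regular* if $\|K\|_\gamma\le M$ and $\|F_K^k\|_\gamma\le M(1-1/M)^k$ for all $k\ge0$.

Regularity persists when $\gamma$ decreases or $M$ increases.

Let $S_j$ set to zero all coordinates outside $\mathcal N_j^\kappa$. The function $\mathcal Q^j(S_jz)$ is a truncated $Q$-function in the sense of [1]. Agent $i$ forms
$$\hat h_i=\tfrac12\,\mathbb E\Big[\sum_{j\in\mathcal N_i^\kappa}\mathcal Q^j(S_jz)\,\nabla_{K_i}\log\pi_i\Big],$$
with the expectation taken under the stationary law. This is $n/2$ times the approximate gradient of [1].

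**Lemma 1.** Let $\hat G=\sum_jS_jG^jS_j$ and $\hat E=\hat G_{uu}K-\hat G_{ux}$. Then $\hat h_i=[\hat E\Xi_K]_{i,\mathcal N_i^r}$. If $K$ is $(\gamma,M)$-regular and $0<\beta\le\gamma$, then for some $c=c(L,M)$,
$$\|[G^j]_{ab}\|\le ce^{-\gamma(\operatorname{dist}(a,j)+\operatorname{dist}(j,b))},\qquad\|\hat E-E_K\|\le c\,g(\beta)^2e^{-(\gamma-\beta)\kappa}.\tag{5}$$

*Proof.* Write $u=-Kx+\sigma_0\xi$ with $\xi$ standard Gaussian. The score is $-\xi_ix_{\mathcal N_i^r}^T/\sigma_0$. Terms with $j\notin\mathcal N_i^\kappa$ do not depend on $u_i$. Gaussian integration by parts therefore gives $\hat h_i=-\mathbb E[(\hat G_{ux}x+\hat G_{uu}u)_i\,x_{\mathcal N_i^r}^T]$, which is the first claim.

Put $V=e^{\gamma\operatorname{dist}(\cdot,j)}$ and insert $V^{-1}V$ between the factors in the series for $G^j$. This gives $\|VG^jV\|\le c$, which implies the first bound in (5).

A term $[G^j]_{ab}$ is omitted from $\hat G$ only if $a$ or $b$ is farther than $\kappa$ from $j$. Hence
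$$\|[\hat G-G]_{ab}\|\le ce^{-(\gamma-\beta)\kappa}\sum_je^{-\beta(\operatorname{dist}(a,j)+\operatorname{dist}(j,b))}.$$
The Schur test gives the second bound. ∎

### B. Distributed Policy Gradient

**Algorithm 1.** At each step $t$, every agent $i$ computes $\hat h_i$ at $K(t)$ and applies one of the following updates, the same for all agents and steps:
$$\text{natural:}\quad K_i(t+1)=K_i(t)-\eta\,\hat h_i\,\big(\mathbb E[x_{\mathcal N_i^r}x_{\mathcal N_i^r}^T]\big)^{-1},$$
$$\text{plain:}\quad K_i(t+1)=K_i(t)-\eta\,\hat h_i.$$

The plain update is the algorithm of [1]. The natural update needs no additional communication, since it uses only the covariance of what agent $i$ already observes.

Both updates have the form $K(t+1)=K(t)-\eta\,\mathcal U_{\Xi_{K(t)}}(\hat E)$. Here $\mathcal U_S(X)\in\mathcal M^r$ is defined row by row. With $N=\mathcal N_i^r$, its $i$-th row is $[XS]_{iN}(S_{NN})^{-1}$ in the natural case and $[XS]_{iN}$ in the plain case.

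**Theorem 1.** Let Assumption 1 hold. Consider either of the following cases:

- **(N)** the natural update with $0<\eta\le1/(8L^3)$;
- **(P)** the plain update with $0<\eta\le1/(16L^8)$ and $\|K(0)-K^*\|\le\epsilon_1$.

There are positive constants $c,\epsilon_1,\beta,\gamma$ and $\lambda<1$, depending only on $L$ and $\eta$, for which the following holds. Put $g=g(\beta)$ and $\rho=e^{-\gamma\omega/2}$, and suppose that
$$\omega r\ge c\log(2g),\qquad\kappa\ge2r.\tag{6}$$

**(a)** Every iterate is stabilizing. For all $t,k\ge0$,
$$\|K(t)\|\le c,\qquad\|(A-BK(t))^k\|\le c\lambda^k,\qquad\|[G^j]_{ab}\|\le c\rho^{\operatorname{dist}(a,j)+\operatorname{dist}(j,b)},$$
where $G^j$ is evaluated at $K(t)$.

**(b)** The cost $C$ has a unique minimizer $K_r^*$ over all stabilizing gains in $\mathcal M^r$, and
$$C(K(t))-C(K_r^*)\le c\,(\lambda^t+g^4\rho^{2\kappa}).$$
If $\kappa$ is at least the diameter of the graph, the second term is absent and $K(t)\to K_r^*$.

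**(c)** The gap to the centralized optimum is small for every initial state:
$$0\preceq P_{K(t)}-P^*\preceq c\,(\lambda^t+g^8\rho^{2r})\,I.$$
The same bound holds for $C(K(t))-C(K^*)$.

**Remark 1.** Accuracy $\epsilon$ relative to $K^*$ is reached with $\omega r=O(\log(2g/\epsilon))$, $\kappa=2r$ and $O(\log(1/\epsilon))$ iterations. If a prescribed $\kappa$ is smaller than $2r$, the theorem can be applied with control range $\lfloor\kappa/2\rfloor$, provided that this range contains $K(0)$ and satisfies (6). Since $\|K^*\|\le L^3\|A\|$, case (P) includes the start $K(0)=0$ whenever $\|A\|$ is small.

The proof has four steps.

1. The centralized iteration stays regular, with constants independent of $n$ (Proposition 1).
2. The distributed iteration stays exponentially close to it for all time (Proposition 2).
3. Near $K^*$, the cost has a quadratic lower bound that is valid at every stabilizing gain (Lemma 2).
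4. This lower bound gives gradient dominance relative to $K_r^*$, and hence convergence.

### C. Stability Guarantee

Let $\bar K_0=K(0)$. Define $\bar K_{t+1}=\bar K_t-\eta\bar E_t$ in case (N) and $\bar K_{t+1}=\bar K_t-\eta\bar E_t\bar\Xi_t$ in case (P). Bars mark quantities at $\bar K_t$. Unbarred quantities with subscript $t$ are evaluated at $K(t)$.

**Proposition 1.** There are constants $\gamma\in(0,\frac12]$, $M$ and $\lambda<1$ such that $K^*$ and all $\bar K_t$ are $(2\gamma,M)$-regular, and $\|\bar K_t-K^*\|_{2\gamma}\lesssim\lambda^t$.

*Proof.* See Appendix B. ∎

Truncation is not bounded in operator norm uniformly in $r$, so we cannot compare the two iterations directly in that norm. We compare them in a Frobenius norm localized at one agent. We then return to the decay norm using the finite range of their difference.

**Proposition 2.** There are constants $\beta\le\gamma/8$ and $c$ such that, under (6), every $K(t)$ is $(\gamma,2M)$-regular and $\|K(t)-\bar K_t\|_\gamma\lesssim g^4\rho^r$.

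*Proof.* Put $\Delta_t=K(t)-\bar K_t$ and $D_t=K(t)-\mathcal P\bar K_t\in\mathcal M^r$. Then $\Delta_0=D_0=0$.

We show by induction that $\|\Delta_t\|_\gamma\le\varepsilon$, where $\varepsilon\le1/(2LM^2)$ is a constant chosen below. Assume this up to time $t$. By Lemma 4(b), the gains $K(0),\dots,K(t)$ are $(\gamma,2M)$-regular. Until $\varepsilon$ and $\beta$ are fixed, implied constants do not depend on them.

*The local norm.* Fix an agent $o$. Put $W=e^{-\beta\operatorname{dist}(\cdot,o)}$ and $|X|_o=\|WXW\|_F$. Since $\|W\|\le1$ and $\|W\|_F^2\le Lg$,
$$|X^T|_o=|X|_o,\qquad|YXZ|_o\le\|Y\|_\beta|X|_o\|Z\|_\beta,\qquad|X|_o\le\sqrt{Lg}\,\|X\|.\tag{7}$$
Let $\nu=g^{5/2}e^{-2(\gamma-\beta)r}$. Lemma 1 with $\kappa\ge2r$, together with Lemma 3(b), gives
$$|\hat E_t-E_t|_o+|\bar E_t-\mathcal P\bar E_t|_o+|\Delta_t-D_t|_o\lesssim\nu.\tag{8}$$

Put $\tilde\Xi=W^{-1}\Xi_tW$ and $\tilde H=W\bar H_tW^{-1}$. By Lemma 3(c), $\|\tilde\Xi-\Xi_t\|\lesssim\beta$. We take $\beta$ small enough that this norm is at most $1/(2L)$. Then Lemma 5 applies to $\tilde\Xi$, and $\|\tilde\Xi^{-1}\|\le2L$. Lemmas 3(c) and 4(b) also give
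$$\|\tilde\Xi-\Xi^*\|+\|\tilde H-H^*\|\lesssim\beta+\varepsilon+\lambda^t,\qquad\|\bar E_t\|_{2\gamma}\lesssim\lambda^t.\tag{9}$$

*The error recursion.* In both cases,
$$\mathcal P\bar K_{t+1}=\mathcal P\bar K_t-\eta\,\mathcal U_{\Xi_t}(\bar E_t-Z_t).$$
In case (N), $Z_t=\bar E_t-\mathcal P\bar E_t$, by Lemma 5(d). In case (P), $Z_t=\bar E_t(\Xi_t-\bar\Xi_t)\Xi_t^{-1}$. Subtracting this from the update of $K(t)$ and using (2), we obtain
$$D_{t+1}=D_t-\eta\,\mathcal U_{\Xi_t}(\bar H_tD_t+Y_t),$$
$$Y_t=(\hat E_t-E_t)+Z_t+\bar H_t(\Delta_t-D_t)-B^T(P_t-\bar P_t)F_t.$$
By (2), (3), (7) and (9),
$$|P_t-\bar P_t|_o\lesssim(\lambda^t+\varepsilon)|\Delta_t|_o,\qquad|\Xi_t-\bar\Xi_t|_o\lesssim|\Delta_t|_o.$$
With (8), this yields $|Y_t|_o\lesssim(\lambda^t+\varepsilon)|D_t|_o+\nu$ in both cases.

*Contraction.* Write $\tilde D_t=WD_tW$. By Lemma 5(b),
$$\tilde D_{t+1}=\tilde D_t-\eta\,\mathcal U_{\tilde\Xi}(\tilde H\tilde D_t+WY_tW).$$
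Equip $\mathcal M^r$ with the inner product $\langle\cdot,\cdot\rangle_{\Xi^*}$ of Lemma 5(c). Its norm is equivalent to $\|\cdot\|_F$ up to constants. The map $X\mapsto\mathcal U_{\Xi^*}(H^*X)$ has the symmetric bilinear form $\operatorname{tr}(H^*X\Xi^*Y^T)$. By Lemma 4(a), its spectrum lies in $[L^{-2},1/\eta]$.

Let $d_t$ be the norm of $\tilde D_t$ in this inner product. Lemma 5(a) and (9) give a constant $c_1$ such that
$$d_{t+1}\le\big(1-\eta L^{-2}+c_1(\beta+\varepsilon+\lambda^t)\big)d_t+c_1\nu.$$
The same inequality holds at all earlier times. Now fix $\varepsilon$ and $\beta$ so that $c_1(\beta+\varepsilon)\le\eta/(2L^2)$. Any product of $m$ consecutive factors is then at most $(1-\eta/(2L^2))^me^{2c_1/(1-\lambda)}$. Since $d_0=0$, we get $|D_{t+1}|_o\lesssim\nu$, uniformly in $t$ and $o$.

*Return to the decay norm.* Choosing $o=i$ gives $\|[D_{t+1}]_{ij}\|\lesssim\nu e^{\beta\operatorname{dist}(i,j)}$. Because $D_{t+1}\in\mathcal M^r$, Lemma 3(b) gives
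$$\|D_{t+1}\|_\gamma\lesssim\nu\,g\,e^{(\gamma+2\beta)r}=g^{7/2}e^{-(\gamma-4\beta)r}\le g^4\rho^r.$$
The same lemma gives $\|\bar K_{t+1}-\mathcal P\bar K_{t+1}\|_\gamma\lesssim g\rho^r$. Hence $\|\Delta_{t+1}\|_\gamma\lesssim g^4\rho^r$. This is at most $\varepsilon$ if the constant in (6) is large enough, which closes the induction. ∎

### D. Convergence and Degradation Quantification

The next lemma places no restriction on the size of $K'-K$. This is what allows us to exclude better $r$-hop controllers far from the trajectory.

**Lemma 2.** Let $K$ be $(0,M)$-regular, and let $K'=K+\Delta$ be any stabilizing gain. Put $q=\operatorname{tr}(\Delta\Xi'\Delta^T)$. Then, for some $c_2=c_2(L,M)$,
$$\big|J(K')-J(K)-2\operatorname{tr}(E\Xi\Delta^T)-\operatorname{tr}(H\Delta\Xi'\Delta^T)\big|\le c_2\|E\|\,q.$$

*Proof.* By (2), the expression inside the absolute value equals $2\operatorname{tr}(E(\Xi'-\Xi)\Delta^T)$.

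Let $x$ and $x'$ be the stationary closed-loop states of $K$ and $K'$, driven by the same noise. Their difference $y=x'-x$ satisfies $y(k+1)=Fy(k)-B\Delta x'(k)$. Since $\mathbb E\|\Delta x'\|^2=q$, Minkowski's inequality gives $\mathbb E\|y\|^2\le L^2M^4q$.

We have $\Xi'-\Xi=\mathbb E[yx'^T+xy^T]$, so
$$\operatorname{tr}(E(\Xi'-\Xi)\Delta^T)=\mathbb E[(\Delta x')^TEy]+\mathbb E[y^T\Delta^TEx].$$
By Cauchy–Schwarz, the first term is at most $LM^2\|E\|q$ in absolute value. For the second term, $\Xi'\succeq L^{-1}I$ gives
$$\mathbb E\|\Delta^TEx\|^2\le\|\Delta\|_F^2\|E\|^2\|\Xi\|\le Lq\|E\|^2\|\Xi\|.$$
A second use of Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 1.* Part (a) follows from Proposition 2 and Lemma 1, after enlarging $c$ and $\lambda$. Propositions 1 and 2 give
$$\|K(t)-K^*\|\lesssim\lambda^t+g^4\rho^r.\tag{10}$$
Since $E^*=0$, identity (2) gives $\|P_t-P^*\|\lesssim\|K(t)-K^*\|^2$. Also $C(K(t))-C(K^*)\le L^2\|P_t-P^*\|$. This proves (c).

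For (b), we use (10) and Lemma 4. After enlarging the constant in (6), there is a constant $T_1$ such that for all $t\ge T_1$,
$$c_2\|E_t\|\le\frac1{2L},\qquad\|H_t\|\le3L^3,\qquad\Xi_{t+1}\preceq2\Xi_t,\qquad\|\Xi_{t+1}\|\le4L^5.$$
Fix such a $t$. Let $\langle\cdot,\cdot\rangle$ denote $\langle\cdot,\cdot\rangle_{\Xi_t}$, with norm $|\cdot|$. Put $U_t=\mathcal U_{\Xi_t}(E_t)$ and $\hat U_t=\mathcal U_{\Xi_t}(\hat E_t)$.

*Gradient dominance.* Let $K'=K(t)+\Delta\in\mathcal M^r$ be stabilizing. Lemma 2, Lemma 5(c) and $H_t\succeq L^{-1}I$ give
$$J(K')-J(K(t))\ge2\langle U_t,\Delta\rangle+\frac q{2L}\ge2\langle U_t,\Delta\rangle+m|\Delta|^2\tag{11}$$
for a constant $m\in(0,1]$. Let $J_r$ be the infimum of $J$ over the stabilizing gains in $\mathcal M^r$. Minimizing the right side of (11) gives
$$J(K(t))-J_r\le|U_t|^2/m.$$

*Descent.* Apply Lemma 2 with $\Delta=-\eta\hat U_t$. The quadratic terms total at most $4L^3q$. This is at most $8L^3|\Delta|^2$ in case (N) and at most $16L^8|\Delta|^2$ in case (P). In both cases it is at most $|\Delta|^2/\eta$, so
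$$J(K(t+1))-J(K(t))\le-2\eta\langle U_t,\hat U_t\rangle+\eta|\hat U_t|^2=-\eta|U_t|^2+\eta|\hat U_t-U_t|^2.\tag{12}$$
By Lemmas 1 and 5(a), $|\hat U_t-U_t|^2\lesssim ng^4\rho^{2\kappa}$. Hence $e_t=(J(K(t))-J_r)/n$ satisfies
$$e_{t+1}\le(1-\eta m)e_t+c\,\eta\,g^4\rho^{2\kappa}\qquad(t\ge T_1).$$
By regularity, $e_t\lesssim1$ for all $t$. This proves the bound in (b), with the infimum in place of $C(K_r^*)$.

*Existence and uniqueness.* Take $\kappa\ge2r$ at least as large as the diameter, so that $\hat U_t=U_t$. Then $e_t\to0$ geometrically, and (12) gives $\eta|U_t|^2\le ne_t$. The steps are therefore summable, and $K(t)$ converges to a regular gain $K_r^*\in\mathcal M^r$. Letting $t\to\infty$ in (11) gives
$$J(K')-J(K_r^*)\ge(m/L)\|K'-K_r^*\|_F^2$$
for every stabilizing $K'\in\mathcal M^r$. Thus $K_r^*$ is the unique minimizer. ∎

### E. The Plain Update under a Decay Hypothesis

For the plain update from a distant initial gain, we obtain only a conditional result. Like [1, Theorem 1], it assumes decay along the trajectory, here in the form of regularity. Its constants depend on $n$ only through $g$, its loss is quadratic in the truncation errors, and it puts no condition on $r$ or $\kappa$.

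**Theorem 2.** Let Assumption 1 hold, and suppose that all plain iterates are $(\gamma,M)$-regular with $\gamma>0$. There is $c=c(L,M)$ such that, if $\eta\le1/c$,
$$C(K(t))-C(K^*)\le c(1-\eta/c)^t+c\,g(\gamma/2)^4\,(e^{-\gamma\kappa}+e^{-\gamma r}).$$

*Proof.* Implied constants here depend on $L$ and $M$. Write the step as $\Delta=-\eta(E_t\Xi_t+Z)$. Lemmas 1 and 3(b), with $\beta=\gamma/2$, give
$$\|Z\|_F^2\lesssim n\,g(\gamma/2)^4(e^{-\gamma\kappa}+e^{-\gamma r}).$$
For $\eta\le1/c$, Lemma 2 bounds the change in $J$ by
$$2\operatorname{tr}(E_t\Xi_t\Delta^T)+\|\Delta\|_F^2/\eta=-\eta\|E_t\Xi_t\|_F^2+\eta\|Z\|_F^2.$$
By (4), $J(K(t))-J(K^*)\lesssim\|E_t\Xi_t\|_F^2$. Iterating the resulting recursion proves the claim. ∎

## V. Case Studies

### A. Growth of the Network

Theorem 1 covers three regimes.

1. *Subexponential growth.* Suppose that at most $p(k)$ agents lie at distance $k$ from any agent, with $p$ subexponential. Then $g\le\sum_kp(k)e^{-\beta\omega k}<\infty$. The ranges, the iteration count and the error bounds are independent of $n$. This includes lines, cycles and grids, with no weak-coupling condition.
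2. *Bounded degree and weak coupling.* Let the degree be at most $d$, and choose $\omega=\beta^{-1}\log(2d)$. Then $g\le2$. By Lemma 3(d), Assumption 1 holds for this $\omega$, with $L$ fixed in advance, when the couplings between distinct agents in the data and in $K(0)$ have bounded range and are small enough. This includes trees.
3. *Arbitrary graphs.* Since $g\le n$, a range $r=O(\omega^{-1}\log n)$ always suffices.

### B. Necessity of the Logarithmic Range

**Proposition 3.** On every connected 5-regular graph there is a system that satisfies Assumption 1 with $\omega=1$, $K(0)=0$ and an absolute constant $L$, and has the following property. If the girth exceeds $2r+2$, then its optimal $r$-hop gain satisfies
$$\|K_r^*\|\ge2^{r/2}/36-1.$$

*Proof.* Let $\mathsf A$ be the adjacency matrix. Agent $j$ has two scalar states $p_j,v_j$. Take $\Phi=I$, $\sigma_0=1$ and
$$p^+=w^p,\qquad v^+=p+u+w^v,\qquad\ell_j=p_j^2+v_j^2+(\mathsf Av)_j^2+u_j^2.$$
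The matrix $A$ is nilpotent and all data have bounded range, so Assumption 1 holds.

Write $K=[K_p\ K_v]$ and $Z=I-K_p$. In stationarity, $p$ and $v$ are independent, and the covariance of $v$ satisfies $V=2I+ZZ^T+K_vVK_v^T$. Therefore
$$J=\text{const}+\operatorname{tr}(Z^T(I+\mathsf A^2)Z)+\|I-Z\|_F^2+\operatorname{tr}((2I+\mathsf A^2)K_vVK_v^T).$$
The minimizer has $K_v=0$, and $Z$ is the unique solution in $\mathcal M^r$ of $\mathcal P((2I+\mathsf A^2)Z)=I$.

Define $\phi_1(s)=s$, $\phi_2(s)=s^2-5$ and $\phi_{k+1}=s\phi_k-4\phi_{k-1}$. The matrix $\phi_k(\mathsf A)$ counts non-backtracking walks of length $k$. Let $k$ be the even element of $\{r+1,r+2\}$. The girth condition gives $\mathcal P\phi_k(\mathsf A)=0$.

Put $\psi_k=\mathrm i^{-k}\phi_k(\mathrm i\sqrt2)$. Then $\psi_1=\sqrt2$, $\psi_2=7$ and $\psi_{k+1}=\sqrt2\psi_k+4\psi_{k-1}$. By induction, $0<\psi_k\le8^{k/2}$.

Since $\phi_k$ is even,
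$$z(s)=\frac{1-\phi_k(s)/\phi_k(\mathrm i\sqrt2)}{2+s^2}$$
is a real polynomial of degree $k-2\le r$. It satisfies $\mathcal P((2I+\mathsf A^2)z(\mathsf A))=I$, so $Z=z(\mathsf A)$. Finally, $5$ is an eigenvalue of $\mathsf A$ and $\phi_k(5)=5\cdot4^{k-1}$. Thus
$$\|Z\|\ge|z(5)|\ge\frac{\frac54\,2^{k/2}-1}{27}\ge\frac{2^{k/2}}{36}.\qquad∎$$

There are arbitrarily large 5-regular graphs whose girth is at least an absolute constant times $\log n$ [18]. On these graphs, $\|K_r^*\|$ grows like a power of $n$ when $r$ is a small multiple of $\log n$. Parts (a) and (b) of Theorem 1 would force $\|K_r^*\|\le c$. Since $g\le n$, the threshold in (6) cannot be replaced by $o(\log g)$, whatever algorithm is used.

## VI. Conclusions and Future Work

A local rescaling of the distributed policy gradient removes the need to assume spatial decay along the trajectory. The resulting method finds the best static $r$-hop controller, up to an error exponentially small in $\kappa$, and the range it needs has the optimal order in the growth parameter.

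Three questions remain open. We have not shown that the plain update stays regular from every localized stabilizing gain. As in [1], expectations are exact, so we give no sample complexity. Finally, the constants are not optimized, and our proof allows $\gamma$ to be exponentially small in a polynomial of $L$ and $1/\eta$.

## Appendix A. Helper Lemmas

**Lemma 3.** The norm $\|\cdot\|_\gamma$ is submultiplicative, invariant under transposition and nondecreasing in $\gamma$, and $\|\cdot\|_0=\|\cdot\|$. Moreover:

(a) $\|X\|_{\theta\gamma}\le\|X\|^{1-\theta}\|X\|_\gamma^\theta$ for $\theta\in[0,1]$.

(b) $\|[X]_{ij}\|\le e^{-\gamma\operatorname{dist}(i,j)}\|X\|_\gamma$. Conversely, $\|X\|_\gamma$ is at most the largest row or column sum of the numbers $e^{\gamma\operatorname{dist}(i,j)}\|[X]_{ij}\|$. Consequently, for $\gamma'+\beta\le\gamma$,
$$\|X-\mathcal PX\|_{\gamma'}\le g(\beta)e^{-(\gamma-\gamma'-\beta)r}\|X\|_\gamma.$$

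(c) $\|e^{\beta f}Xe^{-\beta f}-X\|\le2(\beta/\gamma)\|X\|_\gamma$ for 1-Lipschitz $f$ and $0<\beta\le\gamma$.

(d) If $X\in\mathcal M^b$, then $\|X\|_\gamma\le e^{\gamma b}\|X\|$.

*Proof.* The first statements hold because the 1-Lipschitz functions are closed under multiplication by numbers in $[-1,1]$. For (b), take $f=\operatorname{dist}(\cdot,j)$ in one direction and use the Schur test in the other.

The function $X(z)=e^{zf}Xe^{-zf}$ is entire, and its norm depends only on $\operatorname{Re}z$. By the three-lines theorem, $s\mapsto\log\|X(s)\|$ is convex on $\mathbb R$. This gives (a). It also gives (d), because for $X\in\mathcal M^b$ the slope at infinity is at most $b$. The Schwarz lemma on the disc $|z|<\gamma$ gives (c). ∎

**Lemma 4.** Let $a=1-1/(2L^2)$ and $M_0=4L^2$.

(a) If $K$ is stabilizing and $P_K\preceq LI$, then
$$\|K\|\le L,\qquad\|F_K^k\|\le La^k,\qquad\|H_K\|\le2L^3,\qquad\|\Xi_K\|\le2L^5.$$
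If also $\|K\|_\gamma\le M'$ with $\gamma\le1$, then $K$ is $(\theta\gamma,M_0)$-regular for some $\theta=\theta(L,M')\in(0,1]$.

(b) On the set of $(\gamma,M)$-regular gains, the maps $P,H,E,\Xi$ are bounded and Lipschitz in $\|\cdot\|_\gamma$, with constants depending only on $L$ and $M$. If $K$ is in this set and $\|K'-K\|_\gamma\le1/(2LM^2)$, then $K'$ is $(\gamma,2M)$-regular.

*Proof.* (a) The Lyapunov equation gives $K^TRK\preceq P_K$ and $F_K^TP_KF_K\preceq(1-L^{-2})P_K$. The four bounds follow. By Lemma 3(a),
$$\|F_K^k\|_{\theta\gamma}\le L\big(a^{1-\theta}(L+LM')^\theta\big)^k,\qquad\|K\|_{\theta\gamma}\le L^{1-\theta}M'^{\,\theta}.$$
It remains to take $\theta$ small.

(b) Boundedness follows from the series for $P_K$ and $\Xi_K$. The Lipschitz bounds follow from (2) and (3). For the last claim, use $F'^k=F^k+\sum_{j<k}F^{k-1-j}(F'-F)F'^j$. Induction on $k$ gives
$$\|F'^k\|_\gamma\le M\big(1-1/M+M\|F'-F\|_\gamma\big)^k.\qquad∎$$

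**Lemma 5.** Let $S,S'$ be square matrices, not necessarily symmetric, with norm at most $b$ and symmetric part at least $I/(2L)$. For either update:

(a) $\|\mathcal U_SX\|_F\le c\|X\|_F$ and $\|\mathcal U_SX-\mathcal U_{S'}X\|_F\le c\|S-S'\|\|X\|_F$, with $c=c(L,b)$.

(b) $W\,\mathcal U_S(X)\,W=\mathcal U_{W^{-1}SW}(WXW)$ for $W=e^f$.

(c) Let $S$ be symmetric. Put $\langle X,Y\rangle_S=\operatorname{tr}(XSY^T)$ for the natural update and $\langle X,Y\rangle_S=\operatorname{tr}(XY^T)$ for the plain update. Then $\langle\mathcal U_SX,Y\rangle_S=\operatorname{tr}(XSY^T)$ for all $Y\in\mathcal M^r$.

(d) For the natural update, $\mathcal U_S$ is the identity on $\mathcal M^r$.

*Proof.* Principal submatrices inherit the lower bound on the symmetric part, so $\|(S_{NN})^{-1}\|\le2L$. Part (a) follows by applying the resolvent identity in each block row and summing squares. Parts (b)–(d) follow by substitution in each block row, using $(W^{-1}SW)_{NN}=W_{NN}^{-1}S_{NN}W_{NN}$. ∎

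## Appendix B. Proof of Proposition 1

In this appendix we drop the bars, so $K_t$ denotes the centralized iterate.

### A. The Natural Update

*Convergence in operator norm.* Suppose that $K_t$ is stabilizing and $P_t\preceq LI$. Then $\eta\|H_t\|\le1$, so the matrix in (1) satisfies $\Theta\preceq-\eta E_t^TE_t$. By (1), $K_{t+1}$ is stabilizing. By (2),
$$P_{t+1}\preceq P_t-\eta E_t^TE_t.\tag{13}$$
Hence $P^*\preceq P_t\preceq LI$ for all $t$.

Fix a unit vector $v$, and put
$$S=\sum_{k\ge0}a^{-k}F^{*k}vv^T(F^{*k})^T.$$
Then $S\succeq vv^T$, $\operatorname{tr}S\le2L^4$ and $F^*SF^{*T}\preceq aS$. The last inequality implies $\sum_kF^{*k}S(F^{*k})^T\preceq2L^2S$.

Let $s_t=\operatorname{tr}((P_t-P^*)S)$. By (4), $s_t\le2L^3\operatorname{tr}(E_t^TE_tS)$. By (13), $s_{t+1}\le(1-\eta/(2L^3))s_t$. Also $\eta\|E_tv\|^2\le v^T(P_t-P^*)v\le s_t$. Since $v$ was arbitrary,
$$\eta\|E_t\|^2\le2L^5\big(1-\eta/(2L^3)\big)^t.\tag{14}$$

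*Regularity for a bounded time.* If $K_t$ is $(\gamma',M_0)$-regular, then $\|K_{t+1}\|_{\gamma'}\lesssim1$ by Lemma 4(b). Lemma 4(a) then shows that $K_{t+1}$ is $(\theta\gamma',M_0)$-regular for a constant $\theta$. Decreasing $\theta$ to cover $K_0$ as well, we find that $K_0,\dots,K_t$ are $(\theta^{t+1},M_0)$-regular.

*Regularity for all time.* Let $\varepsilon>0$ be a constant chosen below. By (14), there is a constant $T$ with $\|E_T\|\le\varepsilon/2$. Also $\|I-\eta H_T\|\le1-\eta/L$. Both matrices are bounded by constants in $\|\cdot\|_{\theta^{T+1}}$. Lemma 3(a) therefore gives a constant $\gamma_0\le\theta^{T+1}$ with
$$\|E_T\|_{\gamma_0}\le\varepsilon,\qquad\|I-\eta H_T\|_{\gamma_0}\le1-3\eta/(4L).$$

By Lemma 4(b), there is a constant $\delta$, independent of $\varepsilon$, $T$ and $\gamma_0$, with the following property. Every gain in the ball $\mathcal B=\{K:\|K-K_T\|_{\gamma_0}\le\delta\}$ is $(\gamma_0,2M_0)$-regular and satisfies $\|I-\eta H_K\|_{\gamma_0}\le1-\eta/(2L)$.

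If $K_t,K_{t+1}\in\mathcal B$, then (2) gives
$$E_{t+1}=(I-\eta H_t)E_t-B^T(P_{t+1}-P_t)F_{t+1},\qquad\|P_{t+1}-P_t\|_{\gamma_0}\lesssim\|E_t\|_{\gamma_0}^2.$$
Hence
$$\|E_{t+1}\|_{\gamma_0}\le\big(1-\eta/(2L)+c_3\|E_t\|_{\gamma_0}\big)\|E_t\|_{\gamma_0},$$
with $c_3$ also independent of $\varepsilon$, $T$ and $\gamma_0$.

Choose $\varepsilon$ so that $c_3\varepsilon\le\eta/(4L)$ and $4L\varepsilon\le\delta$. By induction, for all $t\ge T$,
$$\|E_t\|_{\gamma_0}\le\varepsilon\big(1-\eta/(4L)\big)^{t-T},\qquad\|K_{t+1}-K_T\|_{\gamma_0}\le4L\varepsilon\le\delta.$$
So $K_t$ converges geometrically in $\|\cdot\|_{\gamma_0}$ to a gain in $\mathcal B$ with $E=0$. By (4) and uniqueness of the optimal gain, this limit is $K^*$. The proposition follows with $\gamma=\gamma_0/2$ and $M=2M_0$.

### B. The Plain Update

Part A, applied with step size $1/(8L^3)$, shows that $K^*$ is $(\gamma_1,2M_0)$-regular for some $\gamma_1=\gamma_1(L)>0$. Define $\mathcal SX=X-\eta H^*X\Xi^*$.

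The spectra of $H^*$ and $\Xi^*$ lie in $[L^{-1},2L^3]$ and $[L^{-1},2L^5]$. For $z$ and $w$ in these intervals, $\eta zw\in[\eta L^{-2},\frac14]$. Let $\Gamma_1,\Gamma_2$ be the curves at a constant distance $\vartheta$ from the two intervals. We take $\vartheta$ so small that $|1-\eta zw|\le\lambda_1$ on $\Gamma_1\times\Gamma_2$ for a constant $\lambda_1<1$. Cauchy's formula gives
$$\mathcal S^kX=\frac1{(2\pi\mathrm i)^2}\oint_{\Gamma_1}\oint_{\Gamma_2}(1-\eta zw)^k(z-H^*)^{-1}X(w-\Xi^*)^{-1}\,dw\,dz.$$

By Lemma 3(c) and a Neumann series, both resolvents have $\|\cdot\|_{\gamma'}$-norm at most $2/\vartheta$ whenever $\gamma'$ is below a constant $\gamma_2\le\gamma_1$. Thus $\|\mathcal S^kX\|_{\gamma'}\le c_4\lambda_1^k\|X\|_{\gamma'}$, uniformly in such $\gamma'$.

Let $K=K^*+\Delta$ lie in the ball around $K^*$ given by Lemma 4(b). By (2) and (3),
$$\|E_K\Xi_K-H^*\Delta\Xi^*\|_{\gamma'}\lesssim\|\Delta\|_{\gamma'}^2.$$
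As long as the iterates stay in this ball, $b_t=\|K_t-K^*\|_{\gamma'}$ therefore satisfies
$$b_t\le c_4\lambda_1^tb_0+c_5\sum_{s<t}\lambda_1^{t-1-s}b_s^2.$$
Put $\lambda=(1+\lambda_1)/2$. If $b_0\le2\epsilon_1$ for a sufficiently small constant $\epsilon_1$, independent of $\gamma'$, induction gives $b_t\le2c_4b_0\lambda^t$. In particular, the iterates never leave the ball.

Finally, $\|K(0)-K^*\|\le\epsilon_1$ and $\|K(0)-K^*\|_{\gamma_1}\le L+2M_0$. By Lemma 3(a), $b_0\le2\epsilon_1$ for a sufficiently small constant $\gamma'\le\gamma_2$. The proposition follows with $\gamma=\gamma'/2$ and $M=4M_0$. ∎
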